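\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[scale=0.75]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\FF}{\mathbb F}
\newcommand{\EE}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\UN}{\mathcal U_n}
\newcommand{\GN}{\mathcal G_n}
\newcommand{\T}{\mathsf T}
\newcommand{\HH}{\mathsf H}
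\newcommand{\sos}{\mathrm{sos}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Global Maximization of Cumulant Contrasts]
{Global Maximization of Absolute-Cumulant Contrasts of Every Order
in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{independent component analysis, cumulant tensors, robust
approximate diagonalization, semidefinite relaxation, sample complexity,
Jacobi-type algorithms}
\subjclass[2020]{15A69, 62H25, 68Q17, 90C22, 90C26, 94A12}

\begin{abstract}
A classical approach to independent component analysis (ICA) maximizes the
sum of the absolute $d$th-order cumulants of $n$ outputs over the orthogonal
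or unitary group. Jacobi-type algorithms for this nonconvex and nonsmooth
problem converge, but their limits carry no guarantee of optimality. We prove
that one semidefinite program of polynomial size yields the exact global
maximizer, with high probability, from $n^{d/2}$ samples up to logarithmic
factors. This holds for every fixed $d\ge3$, for real and complex sources, and
for cumulants of arbitrary signs or phases. The exponent is optimal, because
with $o(n^{d/2})$ samples the global maximizer can fail to separate the
sources. In particular, the skewness contrast can be maximized from about
$n^{3/2}$ samples. The proofs rest on a computable bound for the global
optimality gap, which also gives a criterion for Jacobi iterations to converge
linearly to the global maximum. For adversarial perturbations of a
diagonalizable third-order tensor, we show that the problem is solvable in
polynomial time at spectral norm $cn^{-1/2}$ and NP-hard at
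$n^{-1/2+\delta}$.
\end{abstract}

\maketitle

\section{Introduction}

Let $\FF$ be $\RR$ or $\CC$, and let $\UN$, $n\ge2$, be the orthogonal or
unitary group accordingly. Fix $d\ge3$ and $0\le r\le d$. A tensor
$\cA\in\FF^{n\times\cdots\times n}$ of order $d$ defines the multilinear form
$\cA[x^1,\dots,x^d]=\sum\cA_{k_1\cdots k_d}x^1_{k_1}\cdots x^d_{k_d}$. Write
$a(x)=\cA[\bar x,\dots,\bar x,x,\dots,x]$, with $r$ conjugated arguments. We
consider the \emph{robust approximate diagonalization} problem
\begin{equation}\label{eq:problem}
f^\star=\max_{U\in\UN}f(U),\qquad
f(U)=\sum_{p=1}^n|a(u_p)|,\qquad U=(u_1,\dots,u_n).
\end{equation}
The numbers $g_p(U)=a(u_p)$ form the diagonal of the transformed tensor
$\cW(U)$, given by
$\cW(U)[x^1,\dots,x^d]=\cA[\bar Ux^1,\dots,\bar Ux^r,Ux^{r+1},\dots,Ux^d]$.
The objective is invariant under $U\mapsto UP$ for $P\in\GN$, the group
generated by the permutation matrices and the diagonal matrices in $\UN$.

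In \emph{independent component analysis} (ICA), one observes $T$ samples of
\begin{equation}\label{eq:ica}
y(t)=As(t),
\end{equation}
where $A$ is an unknown invertible matrix and $s(t)$ has independent
coordinates. If $\cA$ is the sample cumulant tensor of the whitened
observations $z(t)$, then $g_p(U)$ is the sample cumulant of the output
$u_p^\T z(t)$, and $f$ is a standard contrast \cite{MM96,CJ10}. The cases
$(d,r)=(3,1)$ and $(4,2)$ are the sums of absolute skewnesses and of absolute
kurtoses. The estimator that the contrast defines is its \emph{global}
maximizer, so it is natural to ask when that maximizer can be computed.

Three lines of work bear on this question. The first studies local methods.
Following work on smooth contrasts \cite{Comon94,LUC18,ULC20}, Li, Cai, Ding
and Usevich \cite{LCDU26} introduced the Jacobi-SubG algorithm for
\eqref{eq:problem} and proved that its iterates converge. They assess the
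quality of the limit numerically. Jin \cite{Jin26} showed that all local
maximizers are global for a real diagonal fourth-order tensor with equal
weights, that is, in a noiseless case.

The second line constructs other estimators with polynomial-time guarantees,
using power iterations \cite{AGHKT14} or sums of squares \cite{MSS16}. For
$d=4$, Auddy and Yuan \cite{AY23} give an efficient estimator for $T$ of order
$n^2$ and a low-degree lower bound that matches it up to logarithms. They also
show that the one-unit sample kurtosis maximizer fails for $T\ll n^2$. These
methods approximate the planted components. They do not solve
\eqref{eq:problem}.

The third line proves that semidefinite relaxations of \emph{quadratic}
problems are exact under small noise, by building a dual certificate at the
unknown optimizer \cite{BBS17,CAPT22}. The closest results concern orthogonal
trace sums \cite{WZZ21} and sums of quadratic forms on the Stiefel manifold
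\cite{GBB22}. We follow the same strategy, but need a certificate for forms of
higher degree whose constants do not depend on $n$.

Our results are the following.
\begin{itemize}
\item For every order $d\ge3$, a semidefinite relaxation of
\eqref{eq:problem} is exact with high probability once
$T\ge n^{d/2}\operatorname{polylog}(n)$. One eigendecomposition then extracts
the global maximizer (Theorem~\ref{thm:ica}). For $T=o(n^{d/2})$ the global
maximizer is inconsistent (Theorem~\ref{thm:converse}). Thus, up to
logarithms, the contrast becomes tractable at the same sample size at which it
becomes statistically valid.

\item For an arbitrary tensor, we define a computable margin $\gamma(U)$ such
that
\[
f^\star-f(U)\le\frac{\|\grad f(U)\|_F^2}{4\gamma(U)}
\qquad\text{whenever }\gamma(U)>0
\]
(Theorem~\ref{thm:gap}). This can certify the output of any local method. It
also gives a criterion for linear convergence of Jacobi-SubG to the global
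maximum (Corollary~\ref{cor:jacobi}).

\item For real third-order tensors with adversarial noise, we determine the
exponent of the noise level at which \eqref{eq:problem} becomes hard. The
problem is solvable in polynomial time at spectral norm $cn^{-1/2}$ and is
NP-hard at $n^{-1/2+\delta}$ (Theorem~\ref{thm:worst}).
\end{itemize}

\begin{remark}
The skewness case is the most delicate. When $n^{3/2}\ll T\ll n^2$, every
matrix unfolding of the sampling error is typically much larger than the
signal, and the Frobenius distance from the maximizer to the true separator
is of order $n/\sqrt T\to\infty$. We handle the first difficulty with a
sum-of-squares tensor norm, and the second by testing optimality one Newton
step away from the true separator.
\end{remark}

Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:sdp} states the
deterministic results, whose proofs are in Appendix~\ref{app}.
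Sections~\ref{sec:sample} and~\ref{sec:worst} treat sampling noise and
adversarial noise, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|_2$ for the matrix spectral norm, and $\|\cR\|_\sigma$ for
the maximum of $|\cR[x^1,\dots,x^j]|$ over unit vectors. The operator $\off$
sets the entries $\cR_{p\cdots p}$ to zero, and $\circ$ is the entrywise
product. Gradients refer to the inner product $\Re\tr(X^\HH Y)$; $\nabla$ is
the Euclidean gradient and $\grad$ is the Riemannian one. We put
$\dist(V,U)=\min_{P\in\GN}\|VP-U\|_F$.

\subsection{A sum-of-squares tensor norm}
Polynomials are taken in the real and imaginary parts of the variables. We
write $P\preceq Q$ if $Q-P$ is a sum of squares of real polynomials. This
relation is preserved by polynomial substitution. Every valid inequality
between quadratic forms holds in this sense. If $0\preceq P\preceq P'$ and
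$0\preceq Q\preceq Q'$, then $PQ\preceq P'Q'$. Finally, Lagrange's identity
and direct expansion give
\begin{equation}\label{eq:lagrange}
|v^\T w|^2\preceq\|v\|^2\|w\|^2,\qquad
\|v\circ w\|^2\preceq\|v\|^2\|w\|^2 .
\end{equation}

\begin{definition}\label{def:sos}
For a tensor $\cR$ of order $j$, let $\|\cR\|_\sos$ be the least $\eta\ge0$
such that, for every mode $i$,
\[
\bigl\|\cR[x^1,\dots,x^{i-1},\,\cdot\,,x^{i+1},\dots,x^j]\bigr\|^2
\preceq\eta^2\prod_{l\ne i}\|x^l\|^2 .
\]
\end{definition}

The minimum exists because the cone of sums of squares of a given degree is
closed. It can be computed by semidefinite programming. For $j=1$ it is the
Euclidean norm.

\begin{lemma}\label{lem:sos}
The function $\|\cdot\|_\sos$ is a norm with the following properties.
\begin{enumerate}
\item[(i)] $\|\cR\|_\sigma\le\|\cR\|_\sos\le\|R\|_2$ for every matrix
unfolding $R$ of $\cR$.
\item[(ii)] Multiplying one mode by a matrix $B$ multiplies the norm by at
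most $\|B\|_2$.
\item[(iii)] $\|\cR\otimes\cR'\|_\sos\le\|\cR\|_\sos\|\cR'\|_\sos$.
\item[(iv)] If $\cR'[\dots,x,x']=\cR[\dots,x\circ x']$, then
$\|\cR'\|_\sos\le\|\cR\|_\sos$.
\item[(v)] For order at least two, the norm of a diagonal tensor is the
largest modulus of its entries, and $\|\off\cR\|_\sos\le2\|\cR\|_\sos$.
\end{enumerate}
\end{lemma}

\begin{proof}
The triangle inequality follows from
$\|v+v'\|^2\preceq(\eta+\eta')(\|v\|^2/\eta+\|v'\|^2/\eta')$. Evaluation at
unit vectors gives the lower bound in (i). For the upper bound, first contract
the modes $l$ on the side of the unfolding that does not contain $i$. The
squared Frobenius norm of the result is $\preceq\|R\|_2^2\prod_l\|x^l\|^2$.
Then contract the remaining modes other than $i$, using \eqref{eq:lagrange}.
Part (ii) follows from $\|Bv\|^2\preceq\|B\|_2^2\|v\|^2$. By
\eqref{eq:lagrange}, a full contraction of $\cR'$ has squared modulus
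$\preceq\|\cR'\|_\sos^2\prod_l\|x^l\|^2$, and likewise for $\cR$; this gives
(iii). For (iv), substitute $x\circ x'$ and use \eqref{eq:lagrange}. If the
free mode is one of the two new modes, use
$\cR'[\dots,x,\cdot]=x\circ\cR[\dots,\cdot]$ instead. Part (v) follows from
(i) and repeated application of (iv) to a diagonal matrix.
\end{proof}

\subsection{A matrix moment inequality}
Let $X_t$ be independent centered $N_1\times N_2$ random matrices, and put
$\nu=\max\{\|\sum_t\EE X_tX_t^\HH\|_2,\|\sum_t\EE X_t^\HH X_t\|_2\}$. The
matrix Rosenthal inequality \cite[Theorem~A.1]{CGT12}, combined with
symmetrization and Hermitian dilation, gives an absolute constant $C$ such
that, for all $q\ge2$,
\begin{equation}\label{eq:rosenthal}
\Bigl\|\,\bigl\|\textstyle\sum_tX_t\bigr\|_2\Bigr\|_{L^q}
\le C\bigl(q+\log(N_1+N_2)\bigr)
\Bigl(\sqrt\nu+\bigl\|\max_t\|X_t\|_2\bigr\|_{L^q}\Bigr).
\end{equation}

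Assume $T\ge\max\{n,3\}$. For a random variable $X$ and a number $Y$, we write
$X\lesssim Y$ if $\|X\|_{L^q}\le(Cq\log T)^CY$ for all $q\ge2$, with $C$
independent of $n$, $T$ and $q$. Such bounds are preserved by sums and
products of boundedly many terms, by averages, and by conditional
expectations. They are also preserved by maxima of $T^{O(1)}$ terms, as one
sees by replacing $q$ with $q+\log T$. By Markov's inequality, $X\lesssim Y$
implies $|X|\le(C'\log T)^{C'}Y$ with probability at least $1-T^{-2}$.

\section{A semidefinite relaxation and global optimality}\label{sec:sdp}

In this section $\cA$ is arbitrary, with no symmetry assumed, and
$\Lambda=\|\cA\|_\sos$.

\subsection{The relaxation}
Let $\mathcal P_j$ be the space of real polynomial functions of degree at most
$j$ on
\[
\mathcal M=\{(x,\zeta)\in\FF^n\times\FF:\ \|x\|=|\zeta|=1\}.
\]
We optimize over linear functionals $\cL$ on $\mathcal P_{2d+2}$, applied
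entrywise to complex or matrix-valued functions:
\begin{equation}\label{eq:sdp}
\begin{aligned}
f^{\rm sdp}=\max\ &\val(\cL):=\cL\bigl(\Re(\bar\zeta a(x))\bigr)\\
\text{s.t. }\ &\cL(xx^\HH)=I,\qquad
\cL(P^2)\ge0\ \text{ for all }P\in\mathcal P_{d+1}.
\end{aligned}
\end{equation}
This is a moment relaxation in the sense of Lasserre \cite{Las01}, of size
$n^{O(d)}$. Relaxing an orthonormal basis to a resolution of the identity is a
familiar device in quantum detection \cite{YKL75}. For $V\in\UN$, let
$\cL_V(P)=\sum_pP(v_p,\zeta_p)$, where $\bar\zeta_pa(v_p)=|a(v_p)|$. This
functional is feasible and has value $f(V)$, so $f^\star\le f^{\rm sdp}$.

\subsection{Exactness analysis}
Suppose that all $g_p(U)$ are nonzero. Then the formula for $f$ defines a
smooth function on a neighborhood of $U$ in $\FF^{n\times n}$. Since
$|a(cx)|=|c|^d|a(x)|$, the diagonal entries of $U^\HH\nabla f(U)$ are the real
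numbers $d|g_p(U)|$. Hence
\begin{equation}\label{eq:grad}
\grad f(U)=\tfrac12U\bigl(M(U)-M(U)^\HH\bigr),\qquad
M(U):=\off\bigl(U^\HH\nabla f(U)\bigr).
\end{equation}
Define the \emph{margin} of $U$ by
\begin{equation}\label{eq:margin}
\gamma(U)=\tfrac12\Bigl(\min_p|g_p(U)|-\|M(U)\|_2\Bigr)
-2^d\|\off\cW(U)\|_\sos .
\end{equation}
Set $\gamma(U)=0$ if some $g_p(U)$ vanishes. The margin is invariant under
$\GN$. We measure how far a unit vector is from the columns of $U$ by
\[
\omega_U(x)=\sum_{p\ne q}|u_p^\HH x|^2|u_q^\HH x|^2=1-\sum_p|u_p^\HH x|^4 .
\]

\begin{theorem}[Global optimality gap]\label{thm:gap}
If $\gamma(U)>0$, then every feasible $\cL$ satisfies
\begin{equation}\label{eq:key}
\val(\cL)\le f(U)+\|\grad f(U)\|_F\sqrt{\cL(\omega_U)}
-\gamma(U)\,\cL(\omega_U).
\end{equation}
In particular,
$f^\star\le f^{\rm sdp}\le f(U)+\|\grad f(U)\|_F^2/(4\gamma(U))$.
\end{theorem}

A stationary point with positive margin is therefore a global maximizer. By
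Lemma~\ref{lem:sos}(i), two matrix spectral norms give a lower bound on the
margin, so the test can be run without solving \eqref{eq:sdp}.

The next theorem shows that a nearly stationary point is enough for
exactness. For Hermitian $Z\in\FF^{n\times n}$, put
$\Phi_\cL(Z)=\cL\bigl((x^\HH Zx)\,xx^\HH\bigr)$.

\begin{theorem}[Exactness]\label{thm:exact}
There is $c_d>0$, depending only on $d$, with the following property. Suppose
that some $U_0\in\UN$ satisfies
\begin{equation}\label{eq:cond}
\gamma_0:=\gamma(U_0)>0,\qquad
\|\grad f(U_0)\|_F\le c_d\,\gamma_0^2/\Lambda .
\end{equation}
\begin{enumerate}
\item[(i)] If $f(V)\ge f(U_0)$, then
$\dist(V,U_0)\le\sqrt2\,\|\grad f(U_0)\|_F/\gamma_0$ and
$\gamma(V)\ge\gamma_0/2$.
\item[(ii)] We have $f^{\rm sdp}=f^\star$, and the global maximizer
$\widehat U$ is unique up to $\GN$.
\item[(iii)] If $\cL$ is feasible and $\val(\cL)\ge f^\star-\eps\gamma_0/2$
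with $0\le\eps\le1$, then
\[
\Bigl\|\Phi_\cL(Z)-\sum_p(\hat u_p^\HH Z\hat u_p)\,\hat u_p\hat u_p^\HH\Bigr\|_F
\le3\sqrt\eps\,\|Z\|_F\qquad\text{for all Hermitian }Z.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Computation]\label{rem:alg}
The algorithm does not need $U_0$. It solves \eqref{eq:sdp}, draws a standard
Gaussian Hermitian matrix $Z$, and returns the eigenvectors of $\Phi_\cL(Z)$.
The numbers $\hat u_p^\HH Z\hat u_p$ are independent standard Gaussians, so
they are $\eps/n^2$-separated with probability at least $1-\eps$. The value of
a feasible $\cL$ on any monomial is at most $n$ in modulus, and $n$ times the
uniform distribution on $\mathcal M$ is a strictly feasible rational point.
Hence \eqref{eq:sdp} can be solved in time polynomial in the input size and in
the number of required digits \cite{dKV16}. By (iii) and the Davis--Kahan
theorem, under \eqref{eq:cond} we obtain $\widehat U$ to accuracy $\eps$, with
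probability $1-O(\eps)$, in time polynomial in the input size and
$\log(\Lambda/(\gamma_0\eps))$.
\end{remark}

We recall one step of Jacobi-SubG \cite[Section~3]{LCDU26} at a smooth point.
It selects a pair of columns for which the gradient $\xi_k$ with respect to
the Givens parameters satisfies $\|\xi_k\|\ge\delta\|\grad f(U_{k-1})\|_F$,
where $0<\delta\le2/\sqrt{n(n-1)}$. It then generates a candidate rotation and
refines it, keeping at least half of its gain.

\begin{corollary}[Convergence to the global maximum]\label{cor:jacobi}
Start Jacobi-SubG at a point $U_0$ satisfying \eqref{eq:cond}, and let each
candidate maximize $f$ over the rotations of the selected pair. Then
\[
f^\star-f(U_k)\le\Bigl(1-\frac{\delta^2\gamma_0}{4d^2\Lambda}\Bigr)^k
\bigl(f^\star-f(U_0)\bigr).
\]
\end{corollary}

For $\delta$ of order $1/n$, the contraction factor per sweep of $\binom n2$
rotations is thus bounded in terms of $d$ and $\Lambda/\gamma_0$ alone.

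\section{Solving the problem for the sample cumulant tensor case}
\label{sec:sample}

Let $s(1),\dots,s(T)$ in \eqref{eq:ica} be independent copies of a vector
$s\in\FF^n$. Put $s^{(i)}=\bar s$ for $i\le r$ and $s^{(i)}=s$ for $i>r$. We
assume that the coordinates $s_k$ are independent and that, for fixed
$\beta\ge1$ and $\lambda>0$,
\begin{equation}\label{eq:sources}
\EE s_k=0,\qquad\EE|s_k|^2=1,\qquad
\|s_k\|_{L^q}\le(\beta q)^\beta\ \ (q\ge2),\qquad|\lambda_k|\ge\lambda,
\end{equation}
where $\lambda_k=\operatorname{cum}(s_k^{(1)},\dots,s_k^{(d)})$. The sources
may have different laws. The moment condition allows subexponential tails. In
this section, constants depend only on $d$, $\beta$ and $\lambda$.

Let $\hE$ denote the sample mean, and let $\widehat C_y$ and $\widehat C_s$ be
the centered sample covariance matrices, normalized by $T$. We take $\cA$ to
be the cumulant tensor of the empirical distribution of
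$z(t)=\widehat C_y^{-1/2}(y(t)-\hE y)$. The separation error is
\[
\err(U)=n^{-1/2}\min_{P\in\GN}\bigl\|U^\T\widehat C_y^{-1/2}A-P\bigr\|_F .
\]

\begin{theorem}[Exactness from $n^{d/2}$ samples]\label{thm:ica}
There is a constant $C$ such that, if $T\ge n^{d/2}(C\log T)^C$, then the
following holds with probability at least $1-1/T$. Some $U_0$ satisfies
\eqref{eq:cond}, with $\gamma_0\ge\lambda/4$ and $\Lambda\le C$. Consequently,
$f^{\rm sdp}=f^\star$, and the global maximizer $\widehat U$ of
\eqref{eq:problem} is unique up to $\GN$ and computable in polynomial time as
in Remark~\ref{rem:alg}. Moreover,
\[
\err(\widehat U)\le(C\log T)^C\sqrt{n/T}.
\]
\end{theorem}

\begin{theorem}[Failure below $n^{d/2}$ samples]\label{thm:converse}
Suppose also that $\|s_k\|_{L^q}\le\beta\sqrt q$ for all $q\ge2$. There are
$c,C>0$ with the following property. If $n\to\infty$, $T\ge n(C\log T)^C$ and
$T/n^{d/2}\to0$, then for large $n$, with probability at least $0.9$, every
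global maximizer has $\err(\widehat U)\ge c$.
\end{theorem}

Let $\cK$ be the cumulant tensor of $s$. It is diagonal, with bounded entries
$\lambda_k$. Let $\widehat\cK=\cK+\cE$ be its sample version, and let
$\kappa(v)=\widehat\cK[\bar v,\dots,\bar v,v,\dots,v]$. The matrix
$\widehat C_y^{-1/2}A\widehat C_s^{1/2}$ is unitary. After a unitary change of
the variable $U$, we may therefore assume that
\begin{equation}\label{eq:reduced}
a(x)=\kappa(Bx),\qquad B=(\widehat C_s^{-1/2})^\T,\qquad
\err(U)=n^{-1/2}\dist(BU,I),
\end{equation}
and that $\cA$ is $\widehat\cK$ with each mode transformed by $\bar B$ or $B$.

\subsection{Estimates for the sampling error}
For a mode $i$, let $N_i$ be the matrix whose $(k,p)$ entry is the entry of
$\cE$ with index $k$ in mode $i$ and index $p$ in all other modes. For modes
$i\ne j$ and an index $p$, let $N^p_{ij}$ be the matrix whose $(k,l)$ entry is
the entry of $\cE$ with $k$ in mode $i$, $l$ in mode $j$, and $p$ in all other
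modes.

\begin{proposition}\label{prop:noise}
We have
\begin{equation}\label{eq:local}
\|\widehat C_s-I\|_2+\max_i\|N_i\|_2+\max_{i,j,p}\|N^p_{ij}\|_2
\lesssim\sqrt{n/T}.
\end{equation}
If $T\ge n^{d/2}$, then $\|\cE\|_\sos\lesssim\sqrt{n^{d/2}/T}$.
\end{proposition}

We begin with a decoupled estimate. Its odd-order case adapts the
Cauchy--Schwarz argument that Hopkins, Shi and Steurer \cite{HSS15} used for
tensors with independent entries.

\begin{lemma}\label{lem:decoupled}
Let $2\le j\le d$. Let $v_t^1,\dots,v_t^j\in\FF^n$, $t\le T$, be random
vectors all of whose coordinates are independent and centered, with $L^q$
norms at most $(Cq)^C$. Then
\[
\Bigl\|\sum_tv_t^1\otimes\cdots\otimes v_t^j\Bigr\|_\sos
\lesssim\sqrt{Tn^{j/2}}+n^{j/2}.
\]
For even $j$, the bound holds for the spectral norm of a square unfolding. In
that case it also holds if the $t$th term is multiplied by a scalar $w_t$,
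where the $w_t$ obey the same moment bounds and are independent of each other
and of the vectors.
\end{lemma}

\begin{proof}
For each of the given vectors $v$, the matrices $\EE vv^\HH$ and
$\EE\|v\|^2vv^\HH$ are diagonal, with norms $O(1)$ and $O(n)$, and
$\|v\|\lesssim\sqrt n$. A Kronecker product $\varphi$ of $m$ distinct such
vectors therefore satisfies
\begin{equation}\label{eq:kron}
\|\EE\varphi\varphi^\HH\|_2=O(1),\qquad
\bigl\|\EE\|\varphi\|^2\varphi\varphi^\HH\bigr\|_2=O(n^m),\qquad
\|\varphi\|\lesssim n^{m/2}.
\end{equation}
If $j=2m$, the unfolding is $\sum_tw_t\varphi_t\psi_t^\T$, where
$\varphi_t,\psi_t$ are independent products of this kind. In
\eqref{eq:rosenthal} we have $\nu=O(Tn^m)$, so
\begin{equation}\label{eq:even}
\Bigl\|\sum_tw_t\varphi_t\psi_t^\T\Bigr\|_2\lesssim\sqrt{Tn^m}+n^m .
\end{equation}
Lemma~\ref{lem:sos}(i) completes the even case.

Let $j=2m+1$, and fix the free mode in Definition~\ref{def:sos}. Call its
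factor $c_t$, and group the other factors into $\varphi_t$ and $\psi_t$. Put
$Z_k=\sum_tc_{tk}\varphi_t\psi_t^\T$. We must bound $\sum_k|y^\T Z_kz|^2$,
where $y$ and $z$ are the Kronecker products of the corresponding variables.
Let $\EE_c$ denote expectation over the $c_t$, and put
$X_k=Z_k\otimes Z_k^\HH-\EE_c(Z_k\otimes Z_k^\HH)$ and
$\chi_t=\varphi_t\otimes\psi_t$. Then
\begin{align*}
\sum_k|y^\T Z_kz|^2
&=\sum_t(\EE\|c_t\|^2)\,|(y\otimes z)^\T\chi_t|^2
+\Re\Bigl[(y\otimes\bar z)^\T\Bigl(\sum_kX_k\Bigr)(z\otimes\bar y)\Bigr]\\
&\preceq\Bigl(Cn\Bigl\|\sum_t\chi_t\chi_t^\HH\Bigr\|_2
+\Bigl\|\sum_kX_k\Bigr\|_2\Bigr)\|y\|^2\|z\|^2 .
\end{align*}
Here we used $2\Re(u^\T Xu')\preceq\|X\|_2(\|u\|^2+\|u'\|^2)$.

By \eqref{eq:kron} and \eqref{eq:rosenthal}, applied after centering,
$\|\sum_t\chi_t\chi_t^\HH\|_2\lesssim T+n^{2m}$. By \eqref{eq:even},
$\max_k\|X_k\|_2\lesssim Tn^m+n^{2m}$. Given the $\varphi_t$ and $\psi_t$, the
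$n$ matrices $X_k$ are independent and centered. We apply \eqref{eq:rosenthal}
conditionally, with $\nu\le n\,\EE_c\max_k\|X_k\|_2^2$, and obtain
$\|\sum_kX_k\|_2\lesssim\sqrt n\,(Tn^m+n^{2m})$. The coefficient of
$\|y\|^2\|z\|^2$ is therefore $\lesssim Tn^{j/2}+n^j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
We expand $\cE$ in Appell polynomials \cite{AT87}. Put
$\ell(s)=\sum_i(x^i)^\T s^{(i)}$, and work with formal power series in
$x^1,\dots,x^d$. For $J\subseteq\{1,\dots,d\}$, let $\cH_J(s)$ be the
coefficient tensor of the part of $e^{\ell(s)}/\EE e^\ell$ that is linear in
each $x^i$ with $i\in J$ and free of the other variables. Put
$\widehat\cH_J=\hE\cH_J$. Taking the multilinear part of
$\log\hE e^\ell-\log\EE e^\ell=\log\hE(e^\ell/\EE e^\ell)$ gives
\begin{equation}\label{eq:appell}
\cE=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\bigotimes_{J\in\pi}\widehat\cH_J ,
\end{equation}
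where $\pi$ runs over the partitions of $\{1,\dots,d\}$.

By independence, $e^\ell/\EE e^\ell$ factors over the sources. The entry of
$\cH_J(s)$ with indices $(k_i)_{i\in J}$ is therefore
$\prod_kP_{k,J_k}(s_k)$, where $J_k=\{i\in J:k_i=k\}$. Here $P_{k,I}$ is a
polynomial in $s_k,\bar s_k$ of degree at most $d$ with bounded coefficients.
We have $P_{k,\emptyset}=1$. For $I\ne\emptyset$ we have $\EE P_{k,I}=0$,
because each factor of the generating series has mean one. In particular, by
\eqref{eq:rosenthal}, every entry of $\widehat\cH_J$ with $J\ne\emptyset$ is
$\lesssim T^{-1/2}$.

Split $\widehat\cH_J$ according to the pattern of equalities among its
indices. A pattern is a partition $I_1,\dots,I_j$ of $J$. By
Lemma~\ref{lem:sos}(iv), the norm of the corresponding part is at most the
norm of the tensor with entries
\[
\mathbf 1[k_1,\dots,k_j\text{ distinct}]\;\hE\prod_{l=1}^jP_{k_l,I_l}(s_{k_l}).
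\]
Give the indices $1,\dots,n$ independent uniform colors in $\{1,\dots,j\}$.
The last tensor is $j^j$ times the average, over colorings, of
\[
\frac1T\sum_tv_t^1\otimes\cdots\otimes v_t^j,\qquad
(v_t^l)_k=\mathbf 1[k\text{ has color }l]\;P_{k,I_l}(s_k(t)).
\]
For each coloring, Lemma~\ref{lem:decoupled} applies if $j\ge2$. If $j=1$, the
norm is $\lesssim\sqrt{n/T}$. Hence
$\|\widehat\cH_J\|_\sos\lesssim\sqrt{n^{d/2}/T}$ when $T\ge n^{d/2}$. The
bound on $\|\cE\|_\sos$ follows from \eqref{eq:appell} and
Lemma~\ref{lem:sos}(iii). The same argument with $(d,r)=(2,1)$ bounds
$\|\widehat C_s-I\|_2$.

It remains to bound $N_i$ and $N_{ij}^p$. The terms of \eqref{eq:appell} with
$|\pi|\ge2$ have entries $\lesssim1/T$, so they contribute $\lesssim n/T$ in
Frobenius norm. In the term with $|\pi|=1$, remove the diagonal of the matrix,
and for $N_{ij}^p$ also row $p$ and column $p$. These $O(n)$ entries
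contribute $\lesssim\sqrt{n/T}$. The remaining entries have the form
$\hE[w\,P_{k,I}(s_k)P_{l,I'}(s_l)]$ with $k\ne l$ and fixed nonempty $I,I'$.
Here $w=1$ for $N_i$, while for $N_{ij}^p$ the weight $w$ is a polynomial in
$s_p,\bar s_p$ and $k,l\ne p$. A random two-coloring and \eqref{eq:even} with
$m=1$ give the bound $\sqrt{n/T}$.
\end{proof}

\subsection{A nearly stationary point}

\begin{lemma}\label{lem:newton}
Suppose that $\|B-I\|_2$ and all $\|N_i\|_2$ and $\|N^p_{ij}\|_2$ are at most
$\eps$. Suppose that $\sqrt n\,\eps^2$ and $\|\cE\|_\sos$ are below a
sufficiently small constant. Then $\Lambda=O(1)$, and there is $U_0\in\UN$
with
\[
\|BU_0-I\|_2=O(\eps),\qquad
\|\grad f(U_0)\|_F=O(\sqrt n\,\eps^2),\qquad\gamma(U_0)\ge\lambda/4 .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sos}, $\|\widehat\cK\|_\sos$ and $\Lambda$ are $O(1)$. Put
$F(V)=\sum_p|\kappa(v_p)|$ and $L=\diag(|\lambda_p|)$. For $V=BU$ we have
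$f(U)=F(V)$ and $M(U)=\off(V^\HH\nabla F(V))$.

We first expand $\nabla F$ at $V=I+\Theta$, where $\|\Theta\|_2=O(\eps)$. We
have $\kappa(v_p)=\lambda_p+O(\eps)$. Hence the phase $\alpha=\kappa/|\kappa|$
satisfies $\alpha(v_p)=\alpha(e_p)+O(\eps)$. The derivative of $|\kappa|$ at
$v_p$ in a direction $h$ is $\Re\bigl(\overline{\alpha(v_p)}\,D\kappa(v_p)[h]\bigr)$.
For a unit vector $h$, Taylor's formula gives
\[
D\kappa(v_p)[h]=D\kappa(e_p)[h]+D^2\kappa(e_p)[\Theta e_p,h]+O(\eps^2).
\]
Let $h\perp e_p$. The diagonal tensor $\cK$ does not contribute to the first
two terms, since $d\ge3$ leaves at least one mode contracted with $e_p$. The
first term is thus $O(\eps)$ by the bound on $N_i$, and the second is
$O(\eps^2)$ by the bound on $N_{ij}^p$. It follows that
\[
\nabla F(V)=D_V+M_0+R_V,\qquad M_0=\off\nabla F(I),
\]
where $D_V$ is diagonal, $\|D_V-dL\|_2=O(\eps)$, and every column of $R_V$ has
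norm $O(\eps^2)$. With $\Psi=\diag(\alpha(e_p))$, we have
$M_0=\off\bigl(\sum_{i\le r}N_i\bar\Psi+\sum_{i>r}\bar N_i\Psi\bigr)$, so
$\|M_0\|_2=O(\eps)$. Multiplying by $V^\HH$ yields
\begin{equation}\label{eq:Mexp}
\bigl\|\off(V^\HH\nabla F(V))-\off(M_0+d\,\Theta^\HH L)\bigr\|_F
=O(\sqrt n\,\eps^2).
\end{equation}

Now put $G=M_0+d(B-I)L$ and
\[
\Omega=\frac1d\int_0^\infty e^{-tL}(G-G^\HH)e^{-tL}\,dt,\qquad U_0=e^\Omega .
\]
The matrix $\Omega$ is skew-Hermitian, $\|\Omega\|_2=O(\eps)$, and
$d(\Omega L+L\Omega)=G-G^\HH$. Hence $G-d\,\Omega L$ is Hermitian. For
$V=BU_0$, the matrix $\Theta^\HH$ differs from $B-I-\Omega$ by $O(\eps^2)$ in
spectral norm. Therefore \eqref{eq:Mexp} gives
\[
\|M(U_0)-\off(G-d\,\Omega L)\|_F=O(\sqrt n\,\eps^2).
\]
By \eqref{eq:grad}, this proves the gradient bound. It also gives
$\|M(U_0)\|_2=O(\eps+\sqrt n\,\eps^2)$. Finally,
$|g_p(U_0)|\ge\lambda-O(\eps)$, and Lemma~\ref{lem:sos}(ii),(v) gives
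\[
\|\off\cW(U_0)\|_\sos\le2\|\cW(U_0)-\cK\|_\sos\le2\|\cE\|_\sos+O(\eps).
\]
Substitution in \eqref{eq:margin} shows that $\gamma(U_0)\ge\lambda/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ica}]
By Proposition~\ref{prop:noise}, with probability at least $1-1/T$ the matrix
bounds of Lemma~\ref{lem:newton} hold with $\eps=(C'\log T)^{C'}\sqrt{n/T}$,
and $\|\cE\|_\sos\le(C'\log T)^{C'}\sqrt{n^{d/2}/T}$. We have
$\sqrt n\,\eps^2=(C'\log T)^{2C'}n^{3/2}/T$. Since $d\ge3$, both
$\sqrt n\,\eps^2$ and $\|\cE\|_\sos$ are below any prescribed constant once
$C$ is large. The point $U_0$ of Lemma~\ref{lem:newton} then satisfies
\eqref{eq:cond}, and Theorem~\ref{thm:exact} applies. Part (i) of that theorem
gives $\dist(\widehat U,U_0)=O(\sqrt n\,\eps^2)$. By \eqref{eq:reduced},
$\err(\widehat U)=O(\eps)$.
\end{proof}

\subsection{Necessity of the sample size}
As in the one-unit kurtosis result of \cite[Theorem~2.2]{AY23}, the
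obstruction comes from directions aligned with single samples.

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Put $\Gamma=n^{d/2}/T$, so that $\Gamma\to\infty$. By \eqref{eq:local},
$\|B-I\|_2\to0$ in probability. For a real $T\times n$ matrix with independent
centered sub-Gaussian entries, Chevet's inequality \cite[Theorem~8.7.1]{Ver18}
bounds the expected $\ell_2\to\ell_d$ norm by $C(\sqrt n+T^{1/d})$. We apply
it to the real and imaginary parts of the sample matrix. By Markov's
inequality, with probability at least $0.96$,
\begin{equation}\label{eq:chevet}
\hE|v^\T s|^d\le C\Gamma\|v\|^d\ \text{ for all }v,\qquad
\sum_k\hE|s_k|^d\le Cn .
\end{equation}
The moment--cumulant formula and H\"older's inequality give
$|\kappa(v)|\le C\hE|v^\T s|^d$ and $\|\widehat\cK\|_\sigma\le C\Gamma$. The
columns of $BU$ are bounded. Hence, for all $U\in\UN$ and $P\in\GN$,
\[
f(U)\le Cn+C\Gamma\sum_p\|(BU-P)e_p\|^d\le Cn+C'\Gamma\|BU-P\|_F^2 .
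\]
It therefore suffices to find $U$ with $f(U)\ge cn\Gamma$.

Apply the Gram--Schmidt process to $\bar s(1),\dots,\bar s(n)$, choosing a new
unit vector by a fixed rule whenever a residual vanishes. The resulting vector
$u_p$ depends only on the first $p$ samples, and $u_p^\T s(t)=0$ for $t<p$.
Put
\[
\rho_p=|u_p^\T s(p)|,\qquad X_p=\rho_pT^{-1/d},\qquad
\sigma_p^d=\frac1T\sum_{t>p}|u_p^\T s(t)|^d .
\]
Given the earlier samples, $\rho_p^2$ has mean $n-p+1$ and variance $O(n)$.
Thus $\sum_p\rho_p^2\ge n^2/4$ with probability tending to one, and then
$\sum_pX_p^d\ge2^{-d}n\Gamma$ by convexity. Also $\EE\sigma_p^d=O(1)$, so
$\sum_p\sigma_p^d\le Cn$ with probability at least $0.96$.

Expand $\kappa(u_p)$ in the sample moments of $u_p^\T s$ and its conjugate.
The moment of order $d$ has modulus at least $X_p^d-\sigma_p^d$. A moment of
order $j<d$ has modulus at most
$\rho_p^j/T+\sigma_p^j\le(T^{-1/d^2}X_p+\sigma_p)^j$. For large $T$ this gives
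$|\kappa(u_p)|\ge X_p^d/2-C\sigma_p^d$. Finally,
$|\kappa(Bu_p)-\kappa(u_p)|\le C\Gamma\|B-I\|_2=o(\Gamma)$. Summing over $p$
gives $f(U)\ge cn\Gamma$.
\end{proof}

\section{Solving the problem for the adversarial noise case}\label{sec:worst}

Let $\cA=\mathcal D+\cE$, where some $U_0\in\UN$ transforms $\mathcal D$ into
a diagonal tensor whose diagonal entries have moduli in $[\lambda,1]$, with
$\lambda>0$.

\begin{theorem}[The threshold $n^{-1/2}$]\label{thm:worst}
\leavevmode
\begin{enumerate}
\item[(i)] There is $c>0$, depending only on $d$, such that \eqref{eq:cond}
holds whenever $\|\cE\|_\sigma\le c\lambda^2n^{-1/2}$ and
$\|\cE\|_\sos\le c\lambda$. For $d=3$, the first inequality implies the
second.
\item[(ii)] Let $\FF=\RR$, $d=3$, $\lambda=1$, and fix $\delta>0$. It is
NP-hard to approximate $f^\star$ within $1/n$ for rational symmetric tensors
with $\|\cE\|_\sigma\le n^{-1/2+\delta}$, even if $U_0$ is given.
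\end{enumerate}
\end{theorem}

We first encode an NP-complete problem in a cubic form. Given nonnegative
integer vectors $c_j\in\mathbb Z^\mu$, each with coordinate sum $4$, it is
NP-complete to decide whether some $\sigma\in\{\pm1\}^\mu$ has
$c_j^\T\sigma=0$ for all $j$. This is positive 2-in-4 satisfiability, and its
hardness follows from Schaefer's dichotomy theorem \cite{Sch78}. By adding
unused variables, we may take $\mu$ to be a large power of two. Put $m=2\mu$
and $k=m^2$. A \emph{Parseval frame} is a finite family $(w_p)$ with
$\sum_pw_pw_p^\T=I$.

\begin{lemma}\label{lem:hard}
One can compute in polynomial time a rational number $b$ and a rational cubic
form $a_1$ on $\RR^{m+k}$, with $|a_1(w)|\le2\|w\|^3$, such that the following
holds. If the instance is satisfiable, then $\sum_p|a_1(w_p)|\ge b$ for some
orthonormal basis. Otherwise, $\sum_p|a_1(w_p)|\le b-3m^{-12}$ for every
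Parseval frame.
\end{lemma}

\begin{proof}
For $x=(x',x'')\in\RR^\mu\times\RR^\mu$, consider the equations
\[
x_i'x_i''=0,\qquad(x_i')^2+(x_i'')^2=\|x\|^2/\mu,\qquad
\sum_ic_{ji}\bigl((x_i')^2-(x_i'')^2\bigr)=0 .
\]
Each says that $xx^\T$ is orthogonal to a rational matrix of Frobenius norm at
most $6$. Let $q(x)\in\RR^{m\times m}\cong\RR^k$ be the projection of $xx^\T$
onto the orthogonal complement of these matrices. Put
$h=\max_{\|x\|=1}\|q(x)\|\le1$.

Suppose that $\sigma$ is a solution. Select $x_i'$ when $\sigma_i=1$ and
$x_i''$ otherwise. Place a normalized Hadamard basis on the selected
coordinates, and another on the remaining ones. This gives an orthonormal
basis $(x_p)$ of $\RR^m$ with $\|q(x_p)\|=1$ for all $p$.

Suppose that there is no solution. For a unit vector $x$, put
$\eps^2=1-\|q(x)\|^2$. Each equation holds up to $6\eps$. Thus, for suitable
signs $\sigma_i$, we have $|(x_i')^2-(x_i'')^2-\sigma_i/\mu|\le18\eps$, and
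hence $|c_j^\T\sigma|\le78\mu\eps$ for all $j$. Since some $|c_j^\T\sigma|$ is
at least $2$, we obtain $h^2\le1-1/(400m^2)$.

Set $\theta=m^{-5}$, and for $(x,z)\in\RR^m\times\RR^k$ define
\[
a_1(x,z)=\sum_jz_j^3+\theta\,z^\T q(x).
\]
In the satisfiable case, put $\Theta=\frac\theta3\sum_pq(x_p)x_p^\T$. Apply
$\exp\left(\begin{smallmatrix}0&-\Theta^\T\\ \Theta&0\end{smallmatrix}\right)$
to the basis formed by the vectors $(x_p,0)$ and $(0,e_j)$. Up to errors
$O(\theta^3m)$, the values of $a_1$ on the new vectors are $\theta^2/3$ and
$1-\frac32\|\Theta^\T e_j\|^2$, respectively. Since
$\|\Theta\|_F^2=\theta^2m/9$, their sum is
\begin{equation}\label{eq:yes}
k+\theta^2m/6+O(\theta^3m^3).
\end{equation}

Now let $(x_p,z_p)$ be any Parseval frame, and put $t_p=\|z_p\|$. Then
$\sum t_p^2=k$, $\sum\|x_p\|^2=m$ and $t_p^2+\|x_p\|^2\le1$. Moreover,
\[
\sum_p|a_1(x_p,z_p)|\le S:=\sum_p\bigl(t_p^3+\theta h\,t_p\|x_p\|^2\bigr).
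\]
Suppose that $S\ge k$. Then
$\sum\min\{t_p^2,1-t_p^2\}\le4\sum t_p^2(1-t_p)\le4\theta m<1$. Hence exactly
$k$ indices have $t_p^2>1/2$. The sum of $1-t_p^2$ over these indices equals
the sum of $t_p^2$ over the others. Call it $\rho^2$, so that
$\rho^2\le2\theta m$. Using $(1-u)^{3/2}\le1-\frac32u+u^2$ on the first group
and Cauchy--Schwarz on the second, we get
\[
S\le k-\tfrac32\rho^2+\rho^4+\theta\rho^2+\rho^3+\theta h\sqrt m\,\rho .
\]
For large $m$, the assumption $S\ge k$ now forces $\rho\le\theta\sqrt m$. In
all cases, therefore,
\begin{equation}\label{eq:no}
S\le k+\theta^2h^2m/6+O(\theta^3m^3).
\end{equation}
For an unsatisfiable instance, \eqref{eq:no} is below \eqref{eq:yes} by at
least $m^{-11}/2400-O(m^{-12})$. For large $m$, the choice
$b=k+\theta^2m/6-m^{-11}/4800$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
(i) Each column of $M(U_0)$ has norm at most $d\|\cE\|_\sigma$, so
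$\|M(U_0)\|_F\le dc\lambda^2$. By Lemma~\ref{lem:sos}, we have
$\gamma(U_0)\ge\lambda/4$ and $\Lambda\le2$ for small $c$. This gives
\eqref{eq:cond}. For $d=3$ we have
$\|\cE[x,\cdot,\cdot]\|_F\le\sqrt n\,\|\cE\|_\sigma\|x\|$, so
Lemma~\ref{lem:sos}(i) gives $\|\cE\|_\sos\le\sqrt n\,\|\cE\|_\sigma$.

(ii) We use a form in $N$ variables that is close to a diagonalizable form of
full rank in $N+1$ variables. Let $N$ be a perfect square, $\tau=N^{-1/2}$ and
$e=\tau(1,\dots,1)^\T\in\RR^N$. Define
\[
a_0(v)=\sum_iv_i^3+(e^\T v)^3+(2\tau+\tau^2)(e^\T v)\|v\|^2,\qquad
Y=(1+\tau^2)I+(1+2\tau)ee^\T .
\]
For a unit vector $v$,
\[
v^\T Yv-a_0(v)=\Bigl(1-\sum_iv_i^3\Bigr)+(1-e^\T v)(e^\T v-\tau)^2\ge0,
\]
with equality at each coordinate vector. By oddness and homogeneity,
$|a_0(v)|\le v^\T Yv$ whenever $\|v\|\le1$.

Put $m'=m+k$ and $n=m'(N+1)$. Let $\cA$ be the symmetric tensor of
\[
a(w,v^1,\dots,v^{m'})=\tau a_1(w)+\sum_{j=1}^{m'}a_0(v^j).
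\]
The $w$-components of an orthonormal basis of $\RR^n$ form a Parseval frame,
and $f(U)\le m'\tr Y+\tau\sum_p|a_1(w_p)|$. Equality holds for block diagonal
$U$ with identity blocks on the variables $v^j$. By Lemma~\ref{lem:hard},
$f^\star\ge m'\tr Y+\tau b$ for a satisfiable instance. For an unsatisfiable
one, $f^\star$ is below this number by at least $3\tau m^{-12}$. This gap is
at least $3/n$ when $N\ge m^{24}$.

It remains to find $\mathcal D$. Adjoin to the $j$th copy of $\RR^N$ the $j$th
coordinate vector $e_0$ of the $w$-space. The reflection exchanging $e$ and
$e_0$ shows that $e$ and the vectors $\tilde e_i=e_i-\tau(e-e_0)$,
$1\le i\le N$, form a rational orthonormal basis of this $(N+1)$-dimensional
block. Let $U_0$ collect these bases, and let $\mathcal D$ be the sum of the
tensor cubes of its columns. For $u$ in one block, the inequality
$|\alpha^3-\beta^3|\le\frac32|\alpha-\beta|(\alpha^2+\beta^2)$ gives
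\[
\Bigl|\sum_i(\tilde e_i^\T u)^3-\sum_i(e_i^\T u)^3\Bigr|
\le3\sqrt2\,\tau\|u\|^3 .
\]
The blocks are orthogonal, so the cubic form of $\cE=\cA-\mathcal D$ is
$O(\tau)$ on the unit sphere. By polarization, $\|\cE\|_\sigma=O(N^{-1/2})$.
Since $n\le4m^2N$, this is at most $n^{-1/2+\delta}$ if $N=m^{2K}$ with a
large constant $K=K(\delta)\ge12$. The construction has polynomial size.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For every order, the absolute-cumulant contrast can be maximized globally in
polynomial time at essentially the smallest sample size at which its maximizer
is useful. Under adversarial noise, the real third-order problem passes from
polynomial to NP-hard at the exponent $-1/2$. Two gaps remain. The sample
bounds differ by logarithmic factors. In addition, the semidefinite program is
too large for routine use, and Corollary~\ref{cor:jacobi} applies only after
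an iterate satisfies \eqref{eq:cond}. We do not know how many samples Jacobi
sweeps need to reach such an iterate from a random start.

\appendix
\section{Proofs for the semidefinite relaxation}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The idea is to expand the off-diagonal part of $a$ around every column of $U$,
and to average the expansions with the weights $|u_p^\HH x|^2$. The relaxation
is invariant under unitary changes of $x$, so we may take $U=I$. Put
$\cR=\off\cA$, $\eta=\|\cR\|_\sos$ and $\alpha_p=g_p/|g_p|$. Since $\gamma>0$,
we have $|g_p|\ge d\eta$. In this proof, $\preceq$ refers to functions on
$\mathcal M$. Every square that occurs is the square of an element of
$\mathcal P_{d+1}$, so $\cL$ preserves these inequalities.

For each $p$, write $x=x_pe_p+y_p$, $t_p=|x_p|^2$ and $h_p=\bar x_py_p$. On
$\mathcal M$,
\[
\sum_pt_p=1,\qquad\|h_p\|^2=t_p(1-t_p),\qquad
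\omega:=\omega_I=\sum_p\|h_p\|^2 .
\]

\emph{Step 1: the averaged expansion.}
Expand $\cR[\bar x,\dots,x]=\sum_J\rho_{p,J}$, where $\rho_{p,J}$ has $y_p$ in
the modes belonging to $J$ and $x_pe_p$ in the others, conjugated in the first
$r$ modes. The term with $J=\emptyset$ vanishes. By the definition of $h_p$,
\[
t_p\sum_{|J|=1}\rho_{p,J}=\bar x_p^{\,r}x_p^{d-r}\,Da(e_p)[h_p].
\]
Put $w_p=\bar\zeta\alpha_p\bar x_p^{\,r}x_p^{d-r}$ and
$\delta_p=\bar\alpha_pDa(e_p)[h_p]$. Multiply the $p$th expansion by $t_p$,
sum over $p$, and add the diagonal part of $a$. This gives
\begin{equation}\label{eq:expansion}
\bar\zeta a(x)=\sum_pw_p(|g_p|+\delta_p)
+\sum_pt_p\sum_{|J|\ge2}\bar\zeta\rho_{p,J}.
\end{equation}

\emph{Step 2: the remainder.}
Let $|J|\ge2$, and leave one mode of $J$ free. Then $\rho_{p,J}$ equals
$y_p^\T v$ or $\bar y_p^\T v$, for a polynomial vector $v$ of degree $d-1$. By
Definition~\ref{def:sos},
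\[
\|v\|^2\preceq\eta^2\|y_p\|^{2(|J|-1)}t_p^{d-|J|}
\preceq\eta^2\|y_p\|^2(\|y_p\|^2+t_p)^{d-2}=\eta^2\|y_p\|^2 .
\]
If $\eta>0$, it follows that
$\Re(\bar\zeta\rho_{p,J})\preceq\frac\eta2\|y_p\|^2+\frac1{2\eta}\|v\|^2
\preceq\eta\|y_p\|^2$. If $\eta=0$, then $\rho_{p,J}=0$. The real part of the
last sum in \eqref{eq:expansion} is therefore
$\preceq(2^d-d-1)\eta\,\omega$.

\emph{Step 3: the main terms.}
Write $w_p=\bar x_pm_p$ if $r\ge1$, and $w_p=x_p\bar m_p$ if $r=0$. In both
cases $m_p$ is a polynomial of degree $d$ with $|m_p|^2=t_p^{d-1}$. Put
$b_p=t_p-w_p$. Then $|b_p|^2=t_p|x_p-m_p|^2$, and
\[
2\Re b_p=|x_p-m_p|^2+t_p-t_p^{d-1}
=|b_p|^2+\|y_p\|^2|x_p-m_p|^2+\|h_p\|^2\sum_{j=0}^{d-3}t_p^j .
\]
Since $d\ge3$, we obtain $2\Re b_p\succeq|b_p|^2+\|h_p\|^2$. Also
$|\delta_p|^2\preceq d^2\eta^2\|h_p\|^2$, because this is a valid inequality
between real quadratic forms in $h_p\perp e_p$. Completing the square gives
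\[
\Re\bigl(b_p(|g_p|+\delta_p)\bigr)
\succeq\frac{|g_p|}2\|h_p\|^2-\frac{|\delta_p|^2}{2|g_p|}
\succeq\frac{|g_p|-d\eta}2\|h_p\|^2 .
\]
Equivalently,
\[
\Re\bigl(w_p(|g_p|+\delta_p)\bigr)
\preceq|g_p|t_p+t_p\Re\delta_p-\frac{|g_p|-d\eta}2\|h_p\|^2 .
\]

\emph{Step 4: the first-order terms.}
By the definition of $M$, we have $\Re\delta_p=\Re(h_p^\HH Me_p)$. Write
$M=M_++M_-$ with $M_+$ Hermitian and $M_-$ skew-Hermitian. Since $M_+$ has
zero diagonal, $x^\HH M_+x=2\Re(h_p^\HH M_+e_p)+y_p^\HH M_+y_p$ for every $p$.
Averaging with the weights $t_p$ gives
\[
\sum_pt_p\Re(h_p^\HH M_+e_p)
=\tfrac12x^\HH M_+x-\tfrac12\sum_ph_p^\HH M_+h_p
\preceq\tfrac12x^\HH M_+x+\tfrac12\|M\|_2\,\omega .
\]

Combining the four steps with \eqref{eq:margin}, we obtain
\[
\Re(\bar\zeta a(x))\preceq\sum_p|g_p|t_p+\tfrac12x^\HH M_+x
+\sum_pt_p\Re(h_p^\HH M_-e_p)-\gamma\,\omega .
\]
Now apply $\cL$. We have $\cL(t_p)=1$, $\cL(x^\HH M_+x)=\tr M_+=0$ and
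$\cL(t_p^2)\le1$. By the Cauchy--Schwarz inequality for $\cL$, the third term
contributes at most $\|M_-\|_F\sqrt{\cL(\omega)}$. Since
$\|M_-\|_F=\|\grad f\|_F$ by \eqref{eq:grad}, this proves \eqref{eq:key}.
Maximizing its right-hand side over $\cL(\omega)\ge0$ gives the last
assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(i) Write $U=U_0$, and note that $2\gamma_0\le|g_p(U)|\le\Lambda$. If
$f(V)\ge f(U)$, then \eqref{eq:key} with $\cL=\cL_V$ gives
\[
\sum_p\omega_U(v_p)\le\|\grad f(U)\|_F^2/\gamma_0^2<1/2
\]
for small $c_d$. Each $v_p$ has squared overlap at least $1-\omega_U(v_p)>1/2$
with some column of $U$, and these columns must be distinct. After multiplying
$V$ by an element of $\GN$, we therefore have
$\Delta_p^2:=\|v_p-u_p\|^2\le2\omega_U(v_p)$. This proves the distance bound.
In particular, $\|V-U\|_F\le\sqrt2\,c_d\gamma_0/\Lambda$.

We now compare the three terms of the margin at $U$ and at $V$. First,
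$|g_p(V)-g_p(U)|\le d\Lambda\Delta_p$. Thus $g_p(V)\ne0$, and the phases of
$g_p(V)$ and $g_p(U)$ differ by at most $2d\Lambda\Delta_p/|g_p(U)|$. Second,
\[
\|Da(v_p)-Da(u_p)\|\le d^2\Lambda\Delta_p,\qquad
\|Da(u_p)\|\le d\bigl(|g_p(U)|+\|\off\cW(U)\|_\sigma\bigr)\le2d|g_p(U)| .
\]
Together with the bound on the phases, this gives
$\|\nabla f(V)-\nabla f(U)\|_F\le5d^2\Lambda\|V-U\|_F$. Since
$\|\nabla f(U)\|_2\le d\Lambda+\|M(U)\|_2\le(d+1)\Lambda$, we obtain
$\|M(V)-M(U)\|_F\le6d^2\Lambda\|V-U\|_F$. Third, changing one mode at a time
and using Lemma~\ref{lem:sos}(ii),(v), we have
$\|\off\cW(V)-\off\cW(U)\|_\sos\le2d\Lambda\|V-U\|_F$. Hence
$\gamma(V)\ge\gamma_0-C_d\Lambda\|V-U\|_F$ for a constant $C_d$. This is at
least $\gamma_0/2$ if $c_d$ is small.

(ii) Let $\widehat U$ be a global maximizer. By (i),
$\gamma(\widehat U)\ge\gamma_0/2$. Thus $f$ is smooth at $\widehat U$, and its
Riemannian gradient vanishes there. By \eqref{eq:key}, every feasible $\cL$
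satisfies
\begin{equation}\label{eq:growth}
\val(\cL)\le f^\star-\tfrac12\gamma_0\,\cL(\omega_{\widehat U}).
\end{equation}
Hence $f^{\rm sdp}=f^\star$. Any other maximizer $V$ has
$\cL_V(\omega_{\widehat U})=0$, so $V\in\widehat U\GN$.

(iii) Take $\widehat U=I$. By \eqref{eq:growth}, $\cL(\omega_I)\le\eps$. The
operator $\Phi_\cL$ is positive semidefinite on the space of Hermitian
matrices. Split this space into diagonal and off-diagonal matrices. The block
of $\Phi_\cL$ on diagonal matrices is $(\cL(|x_p|^2|x_q|^2))_{p,q}$. It is
doubly stochastic, and its off-diagonal entries sum to $\cL(\omega_I)$. It
therefore has norm one and is within $2\eps$ of the identity. The block on
off-diagonal matrices has trace $\cL(\|\off(xx^\HH)\|_F^2)=\cL(\omega_I)$, so
its norm is at most $\eps$. By positive semidefiniteness, the mixed block has
norm at most $\sqrt\eps$. Thus $\Phi_\cL$ is within
$2\eps+\sqrt\eps\le3\sqrt\eps$ of the projection onto diagonal matrices.
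\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:jacobi}]
The values $f(U_k)$ are nondecreasing. By Theorems~\ref{thm:exact}(i)
and~\ref{thm:gap}, every iterate is a smooth point and satisfies
$\|\grad f(U_k)\|_F^2\ge2\gamma_0(f^\star-f(U_k))$.

Rotate the selected columns $u_i,u_j$ through an angle $\theta$ in the
direction $\xi_k$. Let $\alpha_i,\alpha_j$ be the phases of $a(u_i),a(u_j)$ at
$\theta=0$, and put
$\psi(\theta)=\Re\bigl(\bar\alpha_ia(u_i(\theta))+\bar\alpha_ja(u_j(\theta))\bigr)$.
The gain in $f$ is at least $\psi(\theta)-\psi(0)$, and $\psi'(0)=\|\xi_k\|$.
The two columns and their first two derivatives are unit vectors, so
$\|\xi_k\|\le2d\Lambda$ and $|\psi''|\le2d^2\Lambda$. The angle
$\theta=\|\xi_k\|/(2d^2\Lambda)\le1$ therefore gains at least
$\|\xi_k\|^2/(4d^2\Lambda)$. The candidate gains at least as much, and the
refinement keeps at least half. Hence
\[
f(U_k)-f(U_{k-1})\ge\frac{\delta^2\|\grad f(U_{k-1})\|_F^2}{8d^2\Lambda}
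\ge\frac{\delta^2\gamma_0}{4d^2\Lambda}\bigl(f^\star-f(U_{k-1})\bigr).
\qedhere
\]
\end{proof}

\end{document}
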